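# A Short Proof of Superlinear Convergence for an Affine-Scaling Interior-Point Newton Method with Pointwise Bounds in $L^p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ulbrich and Ulbrich proved that an affine-scaling interior-point Newton method for minimization under pointwise bounds in $L^p$ converges locally superlinearly to a KKT point. Their hypotheses are strict complementarity, two-norm Lipschitz conditions on the gradient and Hessian, uniformly bounded invertibility of a weighted Newton operator, and the availability of a smoothing step. We give a short, self-contained proof under the same hypotheses. It rests on one pointwise inequality, which holds almost everywhere on the whole domain and refers only to the degeneracy of the solution. Continuity estimates for the scaling function and measure estimates for sets that move with the iterate are not needed. We obtain the original error bounds with one term removed and with constants independent of the Lebesgue exponents. Under strong strict complementarity the known Q-order follows as well.

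**Key words.** Pointwise bounds, affine scaling, interior-point methods, Newton's method, superlinear convergence, strict complementarity.

**AMS subject classifications.** 49M15, 65K05, 90C48

## 1. Introduction

We are concerned with the local convergence of a Newton-like method for

$$
\text{(P)}\qquad \text{minimize } f(u)\quad\text{subject to}\quad u\in\mathcal B=\{u\in L^p:\ a\le u\le b\ \text{a.e. on }\Omega\}.
$$

The domain $\Omega\subset\mathbb R^N$ has Lebesgue measure $0<\mu(\Omega)<\infty$, the exponent satisfies $2\le p\le\infty$, and $a,b\in L^\infty$ obey $\operatorname{ess\,inf}(b-a)>0$. The iterates stay in

$$
\mathcal B^\circ=\{u\in\mathcal B:\ \operatorname{ess\,inf}\min\{u-a,b-u\}>0\}.
$$

Affine-scaling Newton methods go back to Coleman and Li [1], [2], who worked in finite dimensions. Ulbrich and Ulbrich [10] carried them over to (P). To do so they replaced the stepsize rule by a damped projection and added a smoothing step of the kind used by Kelley and Sachs [6]. Their main result [10, Thm. 7.1] gives local superlinear convergence, with an explicit modulus, under the assumptions (A1)–(A3), (C), and (S) recalled below. The purpose of this paper is to prove that theorem more simply.

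We know of no proof of the theorem other than the original one, but related analyses have been refined and shortened. In finite dimensions, Heinkenschloss, Ulbrich, and Ulbrich [3] removed strict complementarity by modifying the scaling, and Kanzow and Klug [5] obtained a short local analysis with yet another scaling. In function space, the closest work concerns semismooth Newton methods. Hintermüller, Ito, and Kunisch [4] and M. Ulbrich [9] use a gap between two Lebesgue norms to control nonsmooth remainders, and [9] derives rates from the measure of the sets on which the solution is nearly degenerate. Schiela [7], [8] gave a concise proof, with sharper rates, by treating the normalized remainder as a superposition operator. We borrow from this literature the strategy of doing the nonsmooth analysis pointwise, relative to the solution, and integrating afterwards. These results are not stated for the iteration of [10], whose remainder is divided by a weight that depends on the iterate and is not uniformly bounded away from zero.

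That weight accounts for most of the original proof. There the remainder is first estimated without the weight, by a case analysis whose sharp form holds on part of $\Omega$ [10, Lem. 5.1]. The rest of $\Omega$ is treated separately [10, Lem. 5.7]. The scaling function is shown to be Lipschitz continuous at the solution [10, Lems. 5.3, 5.5]. This is used to bound the measure of the set on which the current weight is small [10, Lem. 5.9]. A further splitting and an interpolation argument complete the estimate [10, Lem. 5.11].

We replace these six lemmas by one. Let $\delta$ be the larger of the pointwise errors in the iterate and in its gradient. The nonsmooth part of the *weighted* remainder never exceeds $\delta$. For small $\varepsilon$, it is at most $\delta^2/\varepsilon$ wherever $\delta<\varepsilon$ and the weight *at the solution* exceeds $2\varepsilon$. Hölder's inequality then gives the rate. The weight, the error equation, the threshold $\varepsilon=\|u-\bar u\|_s^{\bar p}$, and the concluding induction are taken from [10]. No result of that paper, or of the others cited, is used in our proofs.

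Section 2 fixes notation and assumptions, and §3 describes the algorithm. The Newton-like step is analyzed in §4 and the damped projection in §5. The convergence theorem is proved in §6.

## 2. Preliminaries

### 2.1. Notation

We write $\|\cdot\|_t$ for the norm of $L^t=L^t(\Omega)$ and $\chi_A$ for the characteristic function of $A$. Pointwise statements are understood almost everywhere, and $1/\infty=0$. With $M=\max\{1,\mu(\Omega)\}$, Hölder's inequality gives

$$
\|v\|_{t_1}\le m_{t_1,t_2}\|v\|_{t_2}\le M\|v\|_{t_2},\qquad m_{t_1,t_2}=\mu(\Omega)^{1/t_1-1/t_2},\quad 1\le t_1\le t_2\le\infty. \tag{1}
$$

ASSUMPTION.

**(A1)** On an open $L^p$-neighborhood of $\mathcal B$, $f$ is twice continuously Fréchet differentiable, with gradient $g(u)\in L^{p'}$ and Hessian $\nabla^2f(u)\in\mathcal L(L^p,L^{p'})$, where $1/p+1/p'=1$. Also, $\sup_{u\in\mathcal B}\|g(u)\|_\infty<\infty$.

**(A2)** For some $2\le q<r\le s\le\infty$ with $s\ge p$, the map $g:\mathcal B\subset L^s\to L^r$ has Lipschitz constant $L_g$. The map $g:\mathcal B\subset L^s\to L^q$ is Fréchet differentiable, and its derivative $\nabla^2f$ has Lipschitz constant $L_{g'}$.

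We define $\tilde q\in[q,\infty)$ and $\theta\in(0,1]$ by

$$
\frac1{\tilde q}=\frac1q-\frac1r,\qquad \theta=\min\{1,r/\tilde q\},\qquad\text{so that}\quad (1+\theta)q=\min\{2q,r\}. \tag{2}
$$

### 2.2. Optimality conditions

Throughout, $\bar u$ is a fixed KKT point and $\bar g=g(\bar u)$. That is,

**(O1)** $\bar u\in\mathcal B$;

**(O2)** $\bar u=a$ where $\bar g>0$, and $\bar u=b$ where $\bar g<0$.

ASSUMPTION (STRICT COMPLEMENTARITY).

**(C)** $\bar g(x)\ne0$ for almost all $x$ with $\bar u(x)\in\{a(x),b(x)\}$.

## 3. The Newton-like step and the algorithm

Fix $\zeta\in(0,1/2]$ and $\kappa>0$, and put $c=\min\{\zeta(b-a),\kappa\}$ and $\nu=\operatorname{ess\,inf}c>0$. For $u\in\mathcal B$, the scaling function of [10] is

$$
d(u)=\begin{cases}
\min\{|g(u)|,c\}&\text{where } -g(u)>u-a\ \text{ and }\ u-a\le b-u,\\
\min\{|g(u)|,c\}&\text{where } g(u)>b-u\ \text{ and }\ b-u\le u-a,\\
\min\{u-a,b-u,c\}&\text{elsewhere.}
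\end{cases}
$$

This formula is invariant under the reflection $(u,g,a,b)\mapsto(-u,-g,-b,-a)$. We need three immediate consequences of it:

$$
\min\{u-a,b-u,c\}\le d(u)\le c, \tag{3}
$$

$$
d(u)=\min\{c,\max\{u-a,-g(u)\}\}\quad\text{where } u-a<c, \tag{4}
$$

$$
d(\bar u)=\min\{\bar u-a,b-\bar u,c\}. \tag{5}
$$

For (4), note that $u-a<c$ implies $u-a<b-u$. For (5), note that (O2) excludes the first two alternatives.

For $u\in\mathcal B^\circ$ the Newton-like step $u\mapsto u^n$ is defined by

$$
G(u)(u^n-u)=-d(u)g(u),\qquad G(u)=d(u)\nabla^2f(u)+\chi_{\{d(u)<c\}}|g(u)|\,I. \tag{6}
$$

By (3) and (A1), the weight $w(u)=|g(u)|+d(u)$ and its reciprocal belong to $L^\infty$ for each $u\in\mathcal B^\circ$. Set $H(u)=w(u)^{-1}G(u)$.

ASSUMPTION.

**(A3)** There are $\rho_H\in(0,1]$ and $C_H>0$ such that, for $u\in\mathcal B^\circ$ with $\|u-\bar u\|_s<\rho_H$, the operator $H(u)$ is bounded and invertible on $L^q$ and $\|H(u)^{-1}\|_{\mathcal L(L^q,L^q)}\le C_H$.

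Let $P(y)=\max\{a,\min\{b,y\}\}$ and fix $\xi\in(0,1)$. The back-transport of $y\in L^q$ relative to $v\in\mathcal B^\circ$ is

$$
P[v](y)=v+\max\{\xi,\,1-\|P(y)-v\|_q\}\,(P(y)-v). \tag{7}
$$

Finally, let smoothing operators $S_k:\mathcal B\to L^s$, $k\ge0$, be given.

**ALGORITHM 3.1** ([10, Alg. 5.17]).

1. Choose $u_0\in\mathcal B^\circ$.
2. For $k=0,1,2,\dots$
   - 2.1 Stop if $d(u_k)g(u_k)=0$.
   - 2.2 Set $u_k^s=P[u_k](S_k(u_k))$.
   - 2.3 Solve (6) with $u=u_k^s$ for $u_{k+1}^n\in L^q$.
   - 2.4 Set $u_{k+1}=P[u_k^s](u_{k+1}^n)$.

ASSUMPTION (SMOOTHING).

**(S)** There are $\rho_S,L_S>0$ such that $\|S_k(u_k)-\bar u\|_s\le L_S\|u_k-\bar u\|_q$ whenever $\|u_k-\bar u\|_q<\rho_S$.

## 4. Analysis of the Newton-like step

Fix $u\in\mathcal B^\circ$. In this section $g,d,w$ stand for $g(u),d(u),w(u)$, and

$$
\chi=\chi_{\{d<c\}},\qquad e=u-\bar u,\qquad \delta=\max\{|e|,|g-\bar g|\},\qquad \bar w=|\bar g|+d(\bar u).
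$$

Adding $G(u)e$ to both sides of (6) and dividing by $w$ gives the equivalent equation

$$
H(u)(u^n-\bar u)=\frac dw\Big(\nabla^2f(u)e-(g-\bar g)\Big)+E,\qquad E=\frac{\chi|g|e-d\bar g}{w}. \tag{8}
$$

The first term on the right is a Taylor remainder multiplied by a factor in $[0,1]$. The following lemma disposes of the second.

**LEMMA 4.1.** *Let (A1), (O1), and (O2) hold. At almost every point of $\Omega$ we have, for all $\varepsilon\in(0,\nu]$ and $\gamma\in[0,1]$,*

$$
|E|\le\chi_{\{\bar w\le2\varepsilon\}}\,\delta+\varepsilon^{-\gamma}\delta^{1+\gamma}. \tag{9}
$$

*Proof.* It suffices to show:

(i) $|E|\le\delta$;

(ii) if $\delta<\varepsilon$ and $\bar w>2\varepsilon$, then $|E|\le\delta^2/\varepsilon$.

Indeed, (i) gives (9) if $\bar w\le2\varepsilon$ or $\delta\ge\varepsilon$. Otherwise (ii) applies, and $\delta/\varepsilon\le(\delta/\varepsilon)^\gamma$. By reflection, which only changes the sign of $E$, we may assume $\bar g\ge0$ at the point considered.

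*Case $\bar g=0$.* Here $|E|\le|g||e|/w$, and $|g|\le w$ gives (i). In the situation of (ii), (3) and (5) yield $w\ge d\ge d(\bar u)-|e|\ge\bar w-\delta>\varepsilon$. Since $|g||e|\le\delta^2$, (ii) follows.

*Case $\bar g>0$.* Here $\bar u=a$, $e=u-a>0$, and $\bar w=\bar g$. We have $d\le\delta$: if $e\ge c$, then $d\le c\le e$, and if $e<c$, then (4) gives $d\le\max\{e,-g\}\le\max\{e,\bar g-g\}$. Consequently,

$$
0\le\chi|g|e\le\delta w\qquad\text{and}\qquad 0\le d\bar g\le d|g|+d\delta\le\delta w,
$$

which proves (i). In the situation of (ii), $g\ge\bar g-\delta>\varepsilon$ and $e<\varepsilon\le c$. Thus $d=e$ by (4), and $\chi=1$. Therefore $E=e(g-\bar g)/w$ with $w\ge g>\varepsilon$, and (ii) follows. ∎

The degeneracy of the solution is measured by the nondecreasing function

$$
\omega(\varepsilon)=\mu(\{\bar w\le\varepsilon\}),\qquad\varepsilon\ge0.
$$

Under (C), formula (5) shows that $\bar w>0$ almost everywhere. As $\mu(\Omega)$ is finite, $\omega(\varepsilon)\to\omega(0)=0$ for $\varepsilon\to0$. Hence, for $\bar p\in(0,1)$,

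$$
\Psi(z)=\omega(2z^{\bar p})^{1/\tilde q}+z^{(1-\bar p)\theta} \tag{10}
$$

is nondecreasing, tends to $0$ as $z\to0$, and satisfies $z\le\Psi(z)$ on $[0,1]$.

**THEOREM 4.2.** *Let (O1), (O2), and (A1)–(A3) hold, and let $\bar p\in(0,1)$. Put $L=M(1+L_g)$ and $\rho_1=\min\{\rho_H,\nu^{1/\bar p}\}$. If $u\in\mathcal B^\circ$ and $z=\|u-\bar u\|_s<\rho_1$, then (6) has a unique solution $u^n\in L^q$, and*

$$
\|u^n-\bar u\|_q\le C_H(L_{g'}+L^2)\,\Psi(z)\,z. \tag{11}
$$

*Proof.* Equation (6) reads $H(u)(u^n-u)=-dg/w\in L^\infty$, so it is uniquely solvable by (A3). If $z=0$, the right side of (8) vanishes and $u^n=\bar u$. Let $z>0$. By (A2), the convexity of $\mathcal B$, and (1),

$$
\|\nabla^2f(u)e-(g-\bar g)\|_q\le\tfrac12L_{g'}z^2,\qquad \|\delta\|_t\le Lz\quad(1\le t\le r).
$$

Apply (9) with $\varepsilon=z^{\bar p}\le\nu$ and $\gamma=\theta$. Hölder's inequality, (2), and $L\ge1$ give

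$$
\|E\|_q\le\omega(2\varepsilon)^{1/\tilde q}\|\delta\|_r+\varepsilon^{-\theta}\|\delta\|_{(1+\theta)q}^{1+\theta}\le L^2\,\Psi(z)\,z. \tag{12}
$$

Now (8), (A3), and $z\le\Psi(z)$ yield (11). ∎

## 5. Back-transport and smoothing step

One estimate serves for both step 2.2 and step 2.4.

**LEMMA 5.1.** *Let $\bar u\in\mathcal B$, $v\in\mathcal B^\circ$, $q\le t\le\infty$, and $y\in L^t$. Then $P[v](y)\in\mathcal B^\circ$ and*

$$
\|P[v](y)-\bar u\|_t\le\|y-\bar u\|_t+\big(\|y-\bar u\|_q+\|v-\bar u\|_q\big)\|v-\bar u\|_t. \tag{13}
$$

*Proof.* By (7), $P[v](y)=(1-\tau)P(y)+\tau v$ with $\tau=\min\{1-\xi,\|P(y)-v\|_q\}$. Either $\tau>0$ or $P(y)=v$, so this point lies in $\mathcal B^\circ$. Since $|P(y)-\bar u|\le|y-\bar u|$, its $L^t$-distance from $\bar u$ is at most $\|y-\bar u\|_t+\tau\|v-\bar u\|_t$. For the same reason, $\tau\le\|y-\bar u\|_q+\|v-\bar u\|_q$. ∎

## 6. The convergence result

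As in [10], let

$$
C_S=L_S+(1+m_{q,s}L_S)\|b-a\|_s.
$$

By (1), $C_S\le C_S^*:=L_S+(1+ML_S)M\|b-a\|_\infty$.

**THEOREM 6.1.** *Let $\bar u$ satisfy (O1), (O2), and (C), and assume (A1)–(A3) and (S). For each $\bar p\in(0,1)$ there is $\rho>0$ such that Algorithm 3.1 is well defined for every $u_0\in\mathcal B^\circ$ with $\|u_0-\bar u\|_q<\rho$, and all iterates it generates satisfy*

$$
\|u_{k+1}-\bar u\|_q\le\bar C\,\Psi\big(C_S\|u_k-\bar u\|_q\big)\,\|u_k-\bar u\|_q, \tag{14}
$$

$$
\|u_{k+1}^s-\bar u\|_s\le\bar C\,\Psi\big(\|u_k^s-\bar u\|_s\big)\,\|u_k^s-\bar u\|_s, \tag{15}
$$

*with $\Psi$ from (10). The constant $\bar C$ depends only on $\mu(\Omega)$, $\|b-a\|_\infty$, $L_g$, $L_{g'}$, $C_H$, and $L_S$, and in particular not on $q,r,s$. Unless the algorithm stops, $u_k\to\bar u$ in $L^q$ and $u_k^s\to\bar u$ in $L^s$, both Q-superlinearly.*

*Proof.* Put

$$
C=(1+M)C_H(L_{g'}+L^2)+M^2,\qquad \bar C=CC_S^*,
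$$

and choose $\rho\in(0,\rho_S]$ so small that $C_S\rho\le\rho_1$ and $\bar C\,\Psi(C_S\rho)\le1/2$. Write $\alpha_k=\|u_k-\bar u\|_q$ and $z_k=\|u_k^s-\bar u\|_s$.

Suppose that $u_k\in\mathcal B^\circ$, that $\alpha_k<\rho$, and that the algorithm does not stop at $u_k$. Apply Lemma 5.1 with $t=s$, $v=u_k$, and $y=S_k(u_k)$. Together with (S) and $|u_k-\bar u|\le b-a$, it shows that $u_k^s\in\mathcal B^\circ$ and

$$
z_k\le C_S\alpha_k<\rho_1\le1. \tag{16}
$$

Hence Theorem 4.2 applies at $u_k^s$. Now use Lemma 5.1 with $t=q$, $v=u_k^s$, and $y=u_{k+1}^n$. Since $\|u_k^s-\bar u\|_q\le Mz_k\le M$, we obtain $u_{k+1}\in\mathcal B^\circ$ and

$$
\alpha_{k+1}\le(1+M)\|u_{k+1}^n-\bar u\|_q+M^2z_k^2\le C\,\Psi(z_k)\,z_k. \tag{17}
$$

Inserting (16) into (17) gives (14), and so $\alpha_{k+1}\le\alpha_k/2<\rho$. By induction, the algorithm is well defined and (16) and (17) hold in every iteration. Inserting (17) into (16) at index $k+1$ gives (15). If the algorithm does not stop, $\alpha_k$ and $z_k$ tend to zero, and so do the factors $\Psi(\cdot)$ in (14) and (15). ∎

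**REMARK 6.2.** Theorem 7.1 of [10] asserts (14) and (15) with the larger modulus

$$
\Phi_{\bar p}(z)=\Psi(z)+(z/\nu)^{(s-q)/q},
$$

whose last term is dropped when $r=s=\infty$. Its constants may also depend on $\|\bar g\|_\infty$. Theorem 6.1 therefore contains that result in full. In the report version of [10], the right sides of (40) and (41) carry the index $k+1$. The proof given there shows that $k$ is meant.

To obtain a Q-order, [10] strengthens (C) as follows.

ASSUMPTION (STRONG STRICT COMPLEMENTARITY).

**(CS)** There are $\bar q,C_C,\varepsilon_0>0$ such that $\omega(\varepsilon)\le C_C\varepsilon^{\bar q}$ for $0<\varepsilon<\varepsilon_0$.

**COROLLARY 6.3** (cf. [10, Cor. 7.2]). *Assume (CS) and the hypotheses of Theorem 6.1. For sufficiently small $\rho$, (14) and (15) hold with $\Psi(z)$ replaced by*

$$
\big(1+(2^{\bar q}C_C)^{1/\tilde q}\big)\,z^{\beta_0},\qquad \beta_0=\frac{\bar q}{\tilde q+\max\{1,\tilde q/r\}\,\bar q}.
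$$

*Thus the Q-order is at least $1+\beta_0$. For $r=s=\infty$ we have $\beta_0=\bar q/(q+\bar q)$.*

*Proof.* Take $\bar p=\theta\tilde q/(\bar q+\theta\tilde q)$, so that $\bar p\bar q/\tilde q=(1-\bar p)\theta=\beta_0$. Reduce $\rho$ until $2(C_S\rho)^{\bar p}\le\varepsilon_0$, and insert (CS) into (10). ∎

The prefactor involves $C_C$ and $\bar q$. Such a dependence is recorded in [10, Cor. 5.14], although it is not repeated in [10, Cor. 7.2].

We close with a by-product that is not needed for the results above. An improvement of the order $1+\beta_0$ was anticipated in [10, Rem. 5.15], and Schiela [7], [8] sharpened the rates of semismooth Newton methods in a similar spirit. Here it suffices to let $\varepsilon$ in (9) depend on $x$.

**COROLLARY 6.4.** *Assume (CS) and the hypotheses of Theorem 6.1. Let $0<\beta\le1$ satisfy*

$$
\beta<\beta_*=\frac{\bar q}{\tilde q+(\tilde q/r)\,\bar q}.
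$$

*For sufficiently small $\rho$, (14) and (15) hold with $\Psi(z)$ replaced by $Kz^\beta$. The constant $K$ may depend on $\beta$, $q$, $r$, $\nu$, and $\bar w$.*

*Proof.* Use (9) with $\gamma=\beta$ and $\varepsilon=\sigma(x)$, where $\sigma=\min\{\nu,\bar w/3\}$. The first term vanishes, so $|E|\le\sigma^{-\beta}\delta^{1+\beta}$. Define $t$ by $\beta/t=1/q-(1+\beta)/r$. The condition $\beta<\beta_*$ says that $0<t<\bar q$. By (CS), $\mu(\{1/\sigma\ge\lambda\})=O(\lambda^{-\bar q})$ as $\lambda\to\infty$, so $\sigma^{-t}$ is integrable. With $K=\max\{1,\|\sigma^{-\beta}\|_{t/\beta}\}$, Hölder's inequality gives

$$
\|E\|_q\le K\|\delta\|_r^{1+\beta}\le L^2Kz^{1+\beta}.
$$

Use this in place of (12). The remaining arguments require only that the modulus be nondecreasing, tend to zero, and dominate $z$ on $[0,1]$. The function $Kz^\beta$ has these properties. ∎

If $r>2q$, then $\beta_0<\min\{1,\beta_*\}$, so this improves the order in Corollary 6.3. For $r=s=\infty$ we have $\beta_*=\bar q/q$. In that case the convergence is Q-quadratic if (CS) holds with some $\bar q>q$.

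## Conclusions

Under the hypotheses of Ulbrich and Ulbrich, the local convergence theorem for their method follows from the pointwise inequality (9), Hölder's inequality, and the convexity estimate (13). The proof is short because the remainder is estimated together with its weight. The quotient is then bounded by the pointwise error everywhere, and the only exceptional set that has to be measured is a sublevel set of the fixed function $\bar w$.

## References

[1] T. F. Coleman and Y. Li, *On the convergence of interior-reflective Newton methods for nonlinear minimization subject to bounds*, Math. Programming, 67 (1994), pp. 189–224.

[2] T. F. Coleman and Y. Li, *An interior trust region approach for nonlinear minimization subject to bounds*, SIAM J. Optim., 6 (1996), pp. 418–445.

[3] M. Heinkenschloss, M. Ulbrich, and S. Ulbrich, *Superlinear and quadratic convergence of affine-scaling interior-point Newton methods for problems with simple bounds without strict complementarity assumption*, Math. Programming, 86 (1999), pp. 615–635.

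[4] M. Hintermüller, K. Ito, and K. Kunisch, *The primal-dual active set strategy as a semismooth Newton method*, SIAM J. Optim., 13 (2003), pp. 865–888.

[5] C. Kanzow and A. Klug, *On affine-scaling interior-point Newton methods for nonlinear minimization with bound constraints*, Comput. Optim. Appl., 35 (2006), pp. 177–197.

[6] C. T. Kelley and E. W. Sachs, *Multilevel algorithms for constrained compact fixed point problems*, SIAM J. Sci. Comput., 15 (1994), pp. 645–667.

[7] A. Schiela, *A continuity result for Nemyckii operators and some applications in PDE constrained optimal control*, ZIB-Report 06-41, Zuse Institute Berlin, 2006.

[8] A. Schiela, *A simplified approach to semismooth Newton methods in function space*, SIAM J. Optim., 19 (2008), pp. 1417–1432.

[9] M. Ulbrich, *Semismooth Newton methods for operator equations in function spaces*, SIAM J. Optim., 13 (2003), pp. 805–841.

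[10] M. Ulbrich and S. Ulbrich, *Superlinear convergence of affine-scaling interior-point Newton methods for infinite-dimensional nonlinear problems with pointwise bounds*, Report CRPC-TR97697, Rice University, revised October 1997; journal version in SIAM J. Control Optim., 38 (2000), pp. 1938–1984. Statement and equation numbers cited above refer to the report.
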